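# Generic Identification of Geometric Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data usually cannot distinguish a cause from its effect, or an effect from hidden confounding. Geometric causal models (GCMs) for spatial and other dependent data appear to inherit these limits, since do-calculus is complete for them. We show that under interference, the ambiguity is confined to a null set of models. We study finite-valued GCMs on $\mathbb Z^d$, and more generally on groups $\mathbb Z\times\mathbb H$, whose mechanisms are unrestricted probability tables on windows of radius at least two. (On the line, variables with parents must have at least three states.) After a Lebesgue null set of tables is removed, the observational distribution determines the entire causal graph, including its hidden nodes, and the effect of every intervention on the observed variables. The graph, the windows, and the number and sizes of the hidden variables are all unknown and unbounded. Every conflicting explanation of the data needs strictly more parameters than the truth. This yields an estimator that recovers the graph from one sample and estimates effects at the $n^{-1/2}$ rate. The proof couples two rival models by a signed measure built from their transfer matrices.

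## 1 Introduction

Suppose the leafier blocks of a city are also the cooler ones. Trees may cool the air, cool air may help trees grow, or unrecorded zoning may shape both. If the blocks were independent units, no amount of observational data could separate these explanations.

City blocks are not independent, because each influences its neighbors. Weinstein and Blei (2026) introduced *geometric causal models* (GCMs) for such data. Their mechanisms couple different sites but respect a symmetry, so the observational distribution can be learned from a single city. Weinstein and Blei identify effects by do-calculus on a known causal graph. For groups that act by moving sites, they prove that do-calculus is complete. It would seem that geometry helps us learn the distribution, and then leaves us with the classical obstacles.

Completeness is a worst-case statement, and its proof uses models in which sites do not interact. We ask what happens for typical mechanisms, and obtain three results.

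1. Two generic GCMs with the same observational distribution have the same graph, the same hidden variables up to recoding, and the same causal effects (Theorem 1).
2. Any model that reproduces the distribution of a generic GCM, but disagrees about its graph or effects, has strictly more parameters (Theorem 2).
3. One estimator, given no structural information, recovers the graph and estimates effects at the parametric rate (Theorem 3).

No instrument, proxy or functional form is assumed. The observed variables may be binary while the confounders have any finite number of states, and hidden variables may have hidden causes of their own.

### 1.1 Related work

**Causal inference with dependent data.** Weinstein and Blei (2026) show that the orthogonal group identifies an instrumental variable effect, by forcing mechanisms to be linear. They leave graph discovery open, as do Rabel and Runge (2026) in their calculus for symmetric mechanisms. Relational and exchangeable structure can orient edges when there are no hidden confounders (Maier et al., 2013; Guo et al., 2023).

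**Hidden confounding in space and time.** Spatial dependence can identify effects in linear Gaussian models with specified covariance families (Schnell and Papadogeorgou, 2020; Guan et al., 2023; Papadogeorgou and Samanta, 2023; Tang et al., 2026). Geiger et al. (2015) treat linear time series. Khot et al. (2025), following Wang and Blei (2019), use neighboring treatments to reconstruct a confounder, assuming that the reconstructed field suffices for adjustment. Faruque et al. (2026) use proxies. Our theorem covers unrestricted discrete mechanisms and an unknown graph.

**Latent variable models.** Generic identification goes back to Petrie (1969) for hidden Markov chains, and was developed broadly by Allman et al. (2009, 2015). Recent results recover latent graphs when the observed variables do not cause one another (Gu and Dunson, 2023; Lee and Gu, 2025). We borrow three ideas. Hidden states can be read from the spectrum of a ratio of matrices (Chang, 1996; Kuroki and Pearl, 2014). Latent layers can be removed one at a time (Gu and Dunson, 2023). Operations on the hidden indices of a tensor network can be implemented on its visible indices (Molnár et al., 2018). These arguments rely on full-rank maps from hidden states to observations. Our signed coupling does not require such a map.

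**Note on nomenclature.** We call a quantity *generically identified* if it is determined by the observational distribution once a fixed null set is removed from every candidate model family. Faithfulness is an assumption of the same kind (Meek, 1995).

## 2 A first look at identification from interference

Consider the graph $\mathbf u\to\mathbf a$, $\mathbf u\to\mathbf y$, $\mathbf a\to\mathbf y$ on $\mathbb Z^2$. The treatment $\mathbf a$ and outcome $\mathbf y$ are binary, the confounder $\mathbf u$ is hidden, and each mechanism reads a $5\times5$ window of its parents. Do-calculus does not identify the effect of $\mathbf a$ on $\mathbf y$. Our argument has four steps.

1. Dependence has a longer range in $\mathbf y$ than in $\mathbf a$. This shows that $\mathbf y$ was generated last.
2. The probability of a pattern on a strip is a product of transfer matrices. By symmetry, the same matrices are used at every position. The inverse of a matrix is a polynomial in that matrix, so products containing inverses can be computed from the probabilities of longer patterns.
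3. The eigenvalues of a ratio of two transfer matrices reveal the hidden values inside the window. This determines the law of the probabilities from which $\mathbf y$ was drawn.
4. Those probabilities encode the parents of $\mathbf y$. We treat the parents as observed, remove $\mathbf y$, and repeat.

Section 3 defines the models and Section 4 states the results. Section 5 develops the steps above. All proofs are in Appendix A.

## 3 Finite Geometric Causal Models

**Domain and windows.** Let $\mathbb H$ be a finitely generated torsion-free group, possibly trivial. Let $B(r)$ be its ball of radius $r$ for a fixed finite symmetric generating set. The domain and the symmetry group are both $\Omega=\mathbb Z\times\mathbb H$, acting by left multiplication. We abbreviate the site $(m,\mathrm{Id})$ to $m$. Fix $\lambda\in\{1,2\}$ and define
$$I(r)=\{-\lambda r,\dots,(2-\lambda)r\},\qquad D(r)=I(r)\times B(r).$$
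For $\lambda=1$ the windows are centered, and include the cubes in $\mathbb Z^d$. For $\lambda=2$ the first coordinate is time, and mechanisms read only the present and past. The domain, its generating set and $\lambda$ are known.

**Definition 1 (Finite GCM).** An *architecture* consists of a finite directed acyclic graph on a set $V$, a nonempty set $O\subseteq V$ of observed variables, a finite alphabet $\mathcal X^v$ for each $v$, and a radius $r_v$ for each non-root $v$. Every hidden variable is an ancestor of an observed one. A *model* $\mathcal M$ adds a conditional probability table $K^v$ for each $v$. Variables are generated in causal order by
$$x^v_\omega\sim K^v\big(\cdot\mid x^{\mathrm{pa}(v)}_{\omega D(r_v)}\big),\qquad\text{independently over }\omega\in\Omega .$$
Roots are i.i.d. We write $\mathcal X^C=\prod_{v\in C}\mathcal X^v$.

These are GCMs with finite interference in the sense of Weinstein and Blei (2026, Assumption 3). Noise that is shared between sites is represented by a hidden root. All models below satisfy two assumptions.

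**Assumption 1 (Interference).** Every non-root has $r_v\ge2$.

**Assumption 2 (Alphabets).** Every alphabet has at least two letters. If $\mathbb H$ is trivial, every non-root alphabet has at least three.

Omitting one letter from each conditional distribution leaves the *free entries* of a model. Their number is $\dim\mathcal M$. The probability of any cylinder event, with or without an intervention, is a polynomial in the free entries with rational coefficients.

**Definition 2 (Generic model).** A model is *generic* if its free entries are algebraically independent over $\mathbb Q$.

This does not depend on which letters are omitted. In each architecture the non-generic models lie in countably many hypersurfaces. Tables drawn from any density are therefore generic almost surely.

## 4 Identification and Estimation

Throughout, the observed variables and their alphabets are fixed.

### 4.1 Identification

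**Theorem 1 (Generic identification).** *Let $\mathcal M$ and $\mathcal M'$ be generic models, with arbitrary architectures, that have the same observational distribution $\mathrm p(\mathbf x^O)$.*

*(a) There is an isomorphism of their causal graphs that fixes the observed variables and preserves all radii and alphabet sizes.*

*(b) There is a bijection $\Phi:\mathcal X^V\to\mathcal X^{V'}$ that preserves the observed coordinates and, applied at every site, carries the law of $\mathbf x^V$ to the law of $\mathbf x^{V'}$. The two models have the same set of table entries.*

*(c) Every hard intervention on observed variables, at any set of sites, gives the same distribution of $\mathbf x^O$ in both models.*

The proof is in Appendix A.4. The theorem applies even when $O$ has one element, so a single outcome field determines the graph of all its causes.

A rival model need not be generic, but then it pays in size.

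**Theorem 2 (Parsimony).** *Let $\mathcal M$ be generic, and let $\mathcal M'$ be any model with the same observational distribution. Then $\dim\mathcal M'\ge\dim\mathcal M$. If equality holds, $\mathcal M'$ is generic and Theorem 1 applies.*

Among models of bounded size, a single polynomial condition can replace genericity.

**Corollary 1.** *Fix $N$. Each architecture of dimension at most $N$ has a nonzero polynomial in its free entries with the following property. Conclusions (a) and (c) hold for any two such models that have the same observational distribution and at which these polynomials do not vanish.*

Both proofs are in Appendix A.5.

### 4.2 Estimation

List the cylinder events of $\mathbf x^O$ as $E_1,E_2,\dots$, with repetitions allowed, so that $E_j$ depends on a set $F_j$ of at most $j$ sites. Let $p_j(\mathcal M)$ be the probability of $E_j$.

Choose any set $G_n\subset\Omega$ of $n$ sites. For $j\le\log_2n$, let $\hat p_j$ be the fraction of $g\in G_n$ for which the translated sample $(x^O_{g\omega})_{\omega}$ lies in $E_j$. This uses one sample, on the finite set $\bigcup_{j\le\log_2n}G_nF_j$. Define
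$$\hat{\mathcal M}_n\in\arg\min_{\mathcal M'}\ \sum_{j\le\log_2n}2^{-j}\,|\hat p_j-p_j(\mathcal M')|+n^{-1/4}\dim\mathcal M',$$
where the minimum runs over all architectures and all tables.

**Theorem 3 (Estimation from one sample).** *Let the data come from a generic model $\mathcal M$. With probability tending to one, the architecture of $\hat{\mathcal M}_n$ is isomorphic to that of $\mathcal M$. If $\psi$ is the probability of an observed cylinder event under a hard intervention on observed variables, then*
$$\psi(\hat{\mathcal M}_n)-\psi(\mathcal M)=O_{\mathrm P}(n^{-1/2}).$$

The group need not be amenable. Bayesian inference is also consistent.

**Corollary 2.** *Draw $\mathcal M$ from any prior that has a density on the tables of each architecture. Observe one sample on finite sets increasing to $\Omega$. Almost surely, the posterior distributions of $\psi$ and of the architecture, up to isomorphism, converge to point masses at the truth.*

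Both proofs are in Appendix A.6.

### 4.3 Example: Sequence Data

Interference is essential. With sitewise mechanisms, as for i.i.d. sequences, consider binary variables with $\mathbf a\to\mathbf y$. Bayes' rule is an invertible rational change of the three parameters. It turns a generic model into a generic model for $\mathbf y\to\mathbf a$, with the same distribution and dimension. Theorems 1 and 2 both fail.

### 4.4 Example: Spatial Data

For the confounded model of Section 2, Theorem 1 identifies the direction of the edge, the confounder and its number of states, and the effect of any treatment map.

Some restriction on rival models is unavoidable. Given any GCM, declare all its variables hidden and let each observed variable be an exact copy of its hidden original. The observational distribution is unchanged, and no observed variable affects another. Theorems 1 and 2 say that all conflicting explanations are, like this one, non-generic and larger than the truth. They are thus consistent with the completeness of do-calculus and with the causal hierarchy theorem (Bareinboim et al., 2022), which allow arbitrary rivals.

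## 5 Theory

We compare two generic models one layer at a time. Hidden variables are recovered only up to recoding, so the induction must allow for recoding.

**Definition 3 (Matched pair).** Let $\mathcal M,\mathcal M'$ be generic. Let $C\subseteq V$ and $C'\subseteq V'$ be nonempty sets which, with their ancestors, exhaust $V$ and $V'$. Identify both $\mathcal X^C$ and $\mathcal X^{C'}$ with one set $\mathcal Z$, by bijections that need not respect coordinates. The pair is *matched* if the resulting $\mathcal Z$-valued field $\mathbf z$ has the same law in both models.

Primes always refer to the second model. Theorem 1 starts from $C=C'=O$.

### 5.1 The last layer

Define the *depth* of a variable by $\ell(v)=0$ for roots and $\ell(v)=r_v+\max_{u\in\mathrm{pa}(v)}\ell(u)$ otherwise. Let $\ell^*$ be the largest depth, and let the *last layer* $T$ be the set of variables attaining it. These variables have no children, so $T\subseteq C$. Let $c:\mathcal Z\to\mathcal X^{C\setminus T}$ be the projection, and put $c_\omega=c(z_\omega)$.

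**Proposition 1.** *The models in a matched pair have the same $\ell^*$, and the maps $c$ and $c'$ have the same fibers.*

The proof is in Appendix A.1. From now on we identify $c$ with $c'$.

### 5.2 The propensity field

Given all variables outside $T$, the $z_\omega$ are independent, with distributions
$$\rho_\omega(z)=\mathbb I[c(z)=c_\omega]\prod_{w\in T}K^w\big(z^w\mid x^{\mathrm{pa}(w)}_{\omega D(r_w)}\big).\tag{1}$$
We call $\boldsymbol\rho=(\rho_\omega)_\omega$ the *propensity field*. It depends on hidden variables, and we see only one draw from each $\rho_\omega$. The next result is the central step.

**Proposition 2.** *In a matched pair with $\ell^*>0$, the fields $\boldsymbol\rho$ and $\boldsymbol\rho'$ have the same law.*

The proof is in Appendix A.2. We express the indicators of both models' hidden values in one algebra, where they commute at short distances. Multiplying them gives a signed joint distribution for the two sets of hidden variables. Its marginals are the true ones, and $\boldsymbol\rho=\boldsymbol\rho'$ wherever it is nonzero.

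### 5.3 Recovering the parents

Let $C_1=(C\setminus T)\cup\bigcup_{w\in T}\mathrm{pa}(w)$. The propensity field is a function of $\mathbf x^{C_1}$.

**Proposition 3.** *In a matched pair with $\ell^*>0$, there is a bijection $\mathcal X^{C_1}\to\mathcal X^{C_1'}$ which, applied at every site, carries the law of $\mathbf x^{C_1}$ to that of $\mathbf x^{C_1'}$ and preserves $\mathbf c$ and $\boldsymbol\rho$.*

The proof is in Appendix A.3. Removing the last layers now leaves a matched pair of smaller depth. At the end of the induction we know each observed variable's propensity, given its observed and hidden parents, jointly with the data. Inverse propensity weighting then gives the effects.

## 6 Discussion

Weinstein and Blei used symmetry and locality to learn the observational distribution and to obtain positivity. We have shown that, for generic finite models with interference, the same two ingredients determine the causal model.

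**Limitations and assumptions.** All variables are finite-valued, and each mechanism uses one window for all its parents. The proof does not cover radius one, binary non-roots on the line, or groups without a factor $\mathbb Z$. We do not know whether the theorem holds in those cases.

Exact constraints on the tables place a model in the excluded null set. Examples are a logistic form and the reverse complement symmetry of DNA. Such families need their own analysis. We make no claim about counterfactuals.

Finally, Theorem 3 is pointwise. Its constants may be very large near non-generic models, and we give no efficient algorithm for the minimization.

**Outlook.** A natural next step is to determine exactly which group actions give generic identification. Permutations of a sequence do not, and lattice translations do. Another is to bound the error in effects when the hidden variables are only approximately discrete.

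## A Proofs

We use two consequences of genericity.

**(G1)** A polynomial in the free entries with rational coefficients that is nonzero at some real point is nonzero at every generic model. The witness may have negative entries. In particular, two such polynomials with the same value at a generic model are identical.

**(G2)** The table entries of a generic model are positive, distinct and multiplicatively independent. This follows from (G1) and unique factorization, since they are pairwise non-proportional polynomials of degree one. Positivity implies that the law of $\mathbf x^V$ has full support.

### A.1 Proof of Proposition 1

The ancestors of $x^v_m$ have first coordinate in $m+I(\ell(v))$. Collections with disjoint ancestral sets are independent. Hence $z_0$ and $z_m$ are independent for $m>2\ell^*$. We claim that, for $f:\mathcal Z\to\{0,1\}$,
$$f(z_{2\ell^*})\text{ is independent of }z_0\iff f\text{ is a function of }c.\tag{2}$$
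Given (2), $2\ell^*$ is the largest $m$ for which $z_0$ and $z_m$ are dependent. Then (2) describes the fibers of $c$ in terms of the law of $\mathbf z$, which proves the proposition.

If $\ell<\ell^*$, then $I(\ell^*)$ and $2\ell^*+I(\ell)$ are disjoint. This proves "$\Leftarrow$".

Conversely, suppose $f(z^{\rm off})\ne f(z^{\rm on})$ for two points that differ only in a coordinate $w\in T$. Give every variable distinct "off" and "on" letters, so that $z^{\rm off}$ is all off and $z^{\rm on}$ has only $w$ on. Take a path $v_0\to\dots\to v_k=w$ from a root that attains the depth $\ell^*$. Consider these tables:

- $v_0$ is on with probability $\epsilon$, and otherwise off.
- For $j\ge1$, $v_j$ is on at $(m,s)$ if $v_{j-1}$ is on at one of the two endpoints of $(m+I(r_{v_j}))\times\{s\}$, and otherwise off.
- All other variables are always off.

Put $m_0=(2-\lambda)\ell^*$ and $g=\mathbb I[x^w_0\text{ is on}]$. Then $g$ is a function of $(x^{v_0}_m)_{m\le m_0}$, and $f(z_{2\ell^*})$ is a function of $(x^{v_0}_m)_{m\ge m_0}$. Their covariance is therefore $\epsilon(1-\epsilon)\Delta_g\Delta_f$, where $\Delta$ is the change in conditional mean when $x^{v_0}_{m_0}$ is switched on.

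Switching on this variable alone turns on $x^w_0$ and $x^w_{2\ell^*}$, and no other variable at site $2\ell^*$. So as $\epsilon\to0$, we have $\Delta_g\to1$ and $\Delta_f\to f(z^{\rm on})-f(z^{\rm off})\neq0$. By (G1), the covariance is nonzero in a generic model. ∎

### A.2 Proof of Proposition 2

Let $L$ be twice the largest radius in either model. Fix a finite nonempty $S_0\subseteq\mathbb H$ and put $S=S_0B(L)$. In this subsection, $z_m$ and $c_m$ denote the values of $\mathbf z$ and $\mathbf c$ on the whole slice $\{m\}\times S$. Each construction is made in both models.

**Step 1: Transfer matrices.** A *track* is a pair $i=(v,s)\in V\times\mathbb H$, with values $x^i_m=x^v_{(m,s)}$. Its parents are the tracks $(u,\tilde s)$ with $u\in\mathrm{pa}(v)$ and $\tilde s\in sB(r_v)$. Let $\mathcal R$ be the finite set consisting of $C\times S$ and all its ancestor tracks. Call the tracks in $\mathcal R\setminus(C\times S)$ *hidden*.

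Each hidden track $i$ has a child in $\mathcal R$. Let $r_i$ be the largest radius of such a child. An offset $k\in I(r_i)$ is *interior* for $i$ if it is not an endpoint. Put $o=2-2\lambda$. By Assumption 1, the offsets $o$ and $o+1$ are interior to every $I(r)$ that occurs.

The *state* before position $m$ consists of

- the *context* $(c_{m-L},\dots,c_{m+L-1})$, and
- the values $x^i_{m+k}$, for each hidden $i$ and each $k\in I(r_i)$ except the right endpoint.

A *symbol* is a tuple $e=(c_{-L},\dots,c_L;z)$ with $z\in\mathcal Z^S$ and $c(z)=c_0$. By Proposition 1, the two models have the same symbols.

Consider the product, over all tracks in $\mathcal R$, of the table entries used at position $m$. It is determined by the symbol $e_m=(c_{m-L},\dots,c_{m+L};z_m)$ and the states before $m$ and $m+1$. For a symbol $e$, let $M_e$ be the matrix of these products, indexed by the two states. Its entry is zero if the states are inconsistent with each other or with $e$. By symmetry, $M_e$ does not depend on $m$.

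There are vectors $\alpha,\beta$ such that, for every $n\ge0$,
$$\mathrm p(c_{1-L},\dots,c_{n+L},\,z_1,\dots,z_n)=\alpha^\top M_{e_1}\cdots M_{e_n}\beta.\tag{3}$$
To see this, write the causal factorization for the variables of $\mathcal R$ at positions $1-L,\dots,n+L$ and their ancestors. The ancestors extend each track by finite amounts that do not depend on $n$. The factors at positions $m\le0$ share with the other factors only variables in the state before position $1$. Summing them over all variables outside that state gives $\alpha$. The factors at positions $m>n$ give $\beta$ in the same way. The remaining sum is the matrix product.

Let $\Pi_{i,k}(x)$ be the diagonal projection onto the states in which track $i$ has value $x$ at offset $k$. Inserting it just before $M_{e_m}$ in (3) imposes the event $x^i_{m+k}=x$. For interior $k$,
$$\Pi_{i,k}(x)\,M_e=M_e\,\Pi_{i,k-1}(x).\tag{4}$$

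**Step 2: Invertibility.** Fix a symbol $e$ and the values $\kappa$ of all hidden tracks at their interior offsets. The corresponding entries of $M_e$ form a square block $M_{e,\kappa}$. Its rows are indexed by the hidden values at the left endpoints, and its columns by those at the right endpoints.

**Lemma 1.** *Every $M_{e,\kappa}$ is invertible. If $\mathbb H$ is nontrivial, it remains invertible when the factor of one track $(w,s)\in T\times S_0$ is omitted.*

*Proof.* By (G1), one choice of signed tables suffices. Make the roots uniform. For a non-root $v$, let $k^\pm$ be the endpoints of $I(r_v)$, choose nonzero numbers $b^v(x)$ summing to zero, and set
$$K^v(x\mid\xi)=\frac1{|\mathcal X^v|}+t\,b^v(x)\prod_{u\in\mathrm{pa}(v)}\ \prod_{s\in B(r_v)}\Big(1+\mathbb I\big[\xi^u_{(k^-,s)}=\xi^u_{(k^+,s)}\big]\Big).$$
Consider the leading coefficient of $M_{e,\kappa}$ as a polynomial in $t$. Let $n_i\ge1$ count the children of the hidden track $i$ in $\mathcal R$ that have radius $r_i$. Each contributes a factor $2$ if the two endpoint values of $i$ agree, and $1$ otherwise. All remaining factors are nonzero and do not involve the left endpoint values. The leading coefficient is therefore
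$$\bigotimes_i\big(\mathbf 1\mathbf 1^\top+(2^{n_i}-1)\,\mathrm{Id}\big)$$
times an invertible diagonal matrix. It is invertible, so $\det M_{e,\kappa}\ne0$ for large $t$.

After omitting $(w,s)$, we only need to check that every $n_i$ is still positive. Let $(u,\tilde s)$ be a parent of $(w,s)$. Since $|B(1)|\ge2$, there is $s_1\in\tilde sB(1)$ with $s_1\ne s$. Then $s_1\in S$, and $(w,s_1)$ is another child of $(u,\tilde s)$ with the same radius. ∎

**Step 3: A common algebra.** Let $\mathcal F$ be the algebra of real noncommutative polynomials in the symbols. Substituting matrices for symbols gives unital homomorphisms $P\mapsto M(P)$ and $P\mapsto M'(P)$. A word whose consecutive symbols do not overlap consistently maps to zero in both. For all other words, (3) applies. Since the pair is matched,
$$\langle P\rangle:=\alpha^\top M(P)\beta=\alpha'^\top M'(P)\beta'\qquad\text{for all }P\in\mathcal F.$$
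This functional vanishes on both kernels, so it is defined on the quotient algebra
$$\mathcal A=\mathcal F/(\ker M+\ker M').$$
Both matrix algebras $M(\mathcal F)$ and $M'(\mathcal F)$ map homomorphically onto $\mathcal A$, and we use the same notation for a matrix and its image. Thus an identity that holds in either matrix algebra holds in $\mathcal A$.

For each context $\gamma=(c_{-L},\dots,c_{L-1})$, choose a symbol $e_\gamma$ extending it with $c_L=c_{-L}$. Put $\sigma=\sum_\gamma e_\gamma$. The matrix $M(\sigma)$ rotates contexts, and is invertible by Lemma 1. The same holds for $M'(\sigma)$. By the Cayley–Hamilton theorem for $M(\sigma)\oplus M'(\sigma)$, there is a polynomial in $\sigma$ that evaluates to the inverse in both models. We denote it by $\sigma^{-1}$.

Let $J$ be the set of hidden tracks that are parents of tracks in $T\times S_0$.

**Lemma 2.** *Let $i\in J$, let $k\in\{o,o+1\}$, and let $x$ be a letter of track $i$. There is $P\in\mathcal F$ such that $M(P)=\Pi_{i,k}(x)$, and $M'(P)$ commutes with every $\Pi'_{i',k'}(x')$ for which $k'$ is interior.*

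*Proof.* Let $i=(u,\tilde s)$ be a parent of $(w,s)\in T\times S_0$. Fix a letter $a$ of $w$. Choose the symbols $e_\gamma$ so that $w$ equals $a$ throughout $S$. Define $\bar e_\gamma\in\mathcal F$ as follows.

- If $\mathbb H$ is nontrivial, sum $e_\gamma$ over all values of $w$ at $s$. In the first model this omits the factor of $(w,s)$.
- If $\mathbb H$ is trivial, replace $a$ by a fixed second letter $b$.

Put $R=\big(\sum_\gamma\bar e_\gamma\big)\sigma^{-1}$. By (4) for the second model, $M'(R)$ commutes with all its interior projections. It therefore suffices to show that $\Pi_{i,k}(x)$ is a polynomial in $M(R)$.

The matrix $M(R)$ is block diagonal, with blocks
$$R_{\gamma,\kappa}=M_{\bar e_\gamma,\kappa}\,M_{e_\gamma,\kappa}^{-1}.$$
They are invertible by Lemma 1. Call a block *marked* if $\kappa$ gives track $i$ the value $x$ at offset $k$. We claim that marked and unmarked blocks have no common eigenvalue.

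These blocks involve the table of $w$ only through $K^w(a\mid\cdot)$, and also $K^w(b\mid\cdot)$ when $\mathbb H$ is trivial. By Assumption 2 we may take these entries to be free. Let $\delta=(k,s^{-1}\tilde s)\in D(r_w)$. Multiply by $t\ne0$ each entry $K^w(a\mid\xi)$ with $\xi^u_\delta=x$, and keep the other free entries fixed.

For every track of $w$, the value read at the relative site $\delta$ is fixed by $(\gamma,\kappa)$. Indeed, it lies either in the context or at the interior offset $k$ of a hidden track. So each factor is scaled by a constant throughout the block. The constants from tracks other than $(w,s)$ cancel in $R_{\gamma,\kappa}$. Hence marked blocks are multiplied by $t^{-1}$, and unmarked blocks are unchanged.

All eigenvalues are nonzero, so the two sets of eigenvalues are disjoint for all but finitely many $t$. Consider the resultant in $\zeta$ of the polynomials $\det(\zeta M_{e_\gamma,\kappa}-M_{\bar e_\gamma,\kappa})$ of one marked and one unmarked block. We have shown that it is a nonzero polynomial in the free entries. The claim follows from (G1).

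By the Chinese remainder theorem, some real polynomial $q$ is $1$ modulo the characteristic polynomials of the marked blocks and $0$ modulo those of the others. Then $q(M(R))=\Pi_{i,k}(x)$. Take $P=q(R)$. ∎

By (4), conjugation by $M(\sigma)$ or its inverse moves a projection to an adjacent offset. So for $i\in J$, all the $\Pi_{i,k}(x)$ lie in $M(\mathcal F)$ and define elements of $\mathcal A$. The same holds in the second model.

**Lemma 3.** *Let $i\in J$ and $i'\in J'$. In $\mathcal A$, the element $\Pi_{i,o}(x)$ commutes with $\Pi'_{i',k'}(x')$ for every state offset $k'$. The same holds with the models exchanged.*

*Proof.* Lemma 2 covers interior $k'$. The only other state offset is the left endpoint $k'$. Then $k'+1$ is interior, so $\Pi_{i,o+1}(x)$ commutes with $\Pi'_{i',k'+1}(x')$ by Lemma 2. Conjugate this relation by $\sigma$ and use (4) in each model. ∎

**Step 4: The signed coupling.** Fix $n>2L$. For $1\le l\le n$, let $h_l$ assign a letter to each track in $J$, and let $h'_l$ do the same for $J'$. Define
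$$Q_l=\prod_{i\in J}\Pi_{i,o}(h^i_l)\prod_{i'\in J'}\Pi'_{i',o}(h'^{\,i'}_l),\qquad
\mu(c,z,h,h')=\langle Q_1e_1Q_2e_2\cdots Q_ne_n\rangle,$$
with $c$, $z$ and $e_l$ as in (3).

Summing over $h'$ removes the primed projections. The result can be evaluated in the first model, where it is the probability of $(c,z)$ together with $x^i_{l+o}=h^i_l$ for all $i\in J$ and all $l$. Likewise, summing over $h$ gives the corresponding probability in the second model. So $\mu$ has the correct marginals, although we do not assume that it is nonnegative.

Fix $s\in S_0$ and $m$ with $L<m\le n-L$. For $i\in J$ and $k\in I(r_i)$, put $l=m+k-o$, which lies in $\{1,\dots,n\}$. The idempotent $\Pi_{i,o}(h^i_l)$ is a factor of $Q_l$, so we can insert another copy beside $Q_l$ without changing the product. We slide this copy toward $e_m$. It passes each $Q$ by Lemma 3, and it passes each symbol by (4).

- If $k\le o$, it moves right and arrives just before $e_m$ as $\Pi_{i,k}(h^i_l)$. This uses (4) at the interior offsets $k+1,\dots,o$.
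- If $k>o$, it moves left and arrives just after $e_m$ as $\Pi_{i,k-1}(h^i_l)$. This uses (4) at the interior offsets $o+1,\dots,k-1$.

Do this for all $i$ and $k$. We obtain
$$Q_1e_1\cdots Q_ne_n=W_-\,(\Lambda_-e_m\Lambda_+)\,W_+,$$
where, for fixed $(c,h,h')$, the elements $W_\pm$ and $\Lambda_\pm$ do not depend on $z_m$. The $\Lambda_\pm$ are products of unprimed projections, and they fix the values of every track $i\in J$ on $m+I(r_i)$.

These values and $c$ determine the propensity (1) at the site $\omega=(m,s)$. Call it $\rho_\omega[c,h]$. Variables in $T$ have no children, so for fixed $c$ the matrix $\Lambda_-M_{e_m}\Lambda_+$ depends on $z_\omega$ only through the scalar factor $\rho_\omega[c,h](z_\omega)$. The same is then true of $\mu$.

Sum over all coordinates of $z$ other than $z_\omega$, and let $\nu(c,h,h')=\sum_z\mu(c,z,h,h')$. Since a propensity sums to one, and the same argument applies to the second model,
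$$\rho_\omega[c,h](z_\omega)\,\nu(c,h,h')=\mu(c,z_\omega,h,h')=\rho'_\omega[c,h'](z_\omega)\,\nu(c,h,h').$$
So wherever $\nu\ne0$, the two propensities agree at every site of $F=\{L+1,\dots,n-L\}\times S_0$. For any function $g$,
$$\mathbb E\,g(\rho_F)=\sum_{c,h,h'}\nu\;g(\rho_F[c,h])=\sum_{c,h,h'}\nu\;g(\rho'_F[c,h'])=\mathbb E\,g(\rho'_F).$$
Every finite set of sites has a translate inside such an $F$, and both fields are stationary. Their laws are therefore equal. ∎

### A.3 Proof of Proposition 3

The map $\mathbf x^{C_1}\mapsto\boldsymbol\rho$ is continuous and equivariant. It is also injective: the support of $\rho_\omega$ gives $c_\omega$, and by (G2) its $w$-marginal gives the values in the window of $w$. By compactness and full support, the image of the map is the support of the law of $\boldsymbol\rho$.

By Proposition 2, the two models have the same image. We obtain an equivariant, law-preserving homeomorphism $\mathbf x^{C_1}\leftrightarrow\mathbf x^{C_1'}$ that preserves $\mathbf c$ and $\boldsymbol\rho$. It remains to show that it acts site by site.

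Fix $w\in T$ and a letter $a$, and let $f(z)=\mathbb I[z^w=a]$. In the first model,
$$\rho_\omega(f)=K^w\big(a\mid x^{\mathrm{pa}(w)}_{\omega D(r_w)}\big).\tag{5}$$
In the second, write $z=(c,y)$ with $y\in\mathcal X^{T'}$, and let $\xi_{w'}$ denote the values in the window of $w'$ at $\omega$. Then
$$\rho_\omega(f)=\sum_yf(c_\omega,y)\prod_{w'\in T'}K^{w'}(y^{w'}\mid\xi_{w'}).\tag{6}$$

Suppose that $f(c^*,\cdot)$ depends on the coordinate $w'$ for some $c^*$. We claim that $r_{w'}\le r_w$.

When $c_\omega=c^*$, the polynomial (6) involves the free entries of $K^{w'}(\cdot\mid\xi_{w'})$, as we see by evaluating it at point masses. In no configuration does (6) involve any other part of the table $K^{w'}$. By (G1), any value of $\rho_\omega(f)$ that is attained with $c_\omega=c^*$ therefore determines $\xi_{w'}$.

The windows of $w'$ at the sites $0$ and $m=2r_{w'}$ share the site $(2-\lambda)r_{w'}$, which differs from $m$. Choose one configuration with $c_0=c^*$. Choose another with $c_m=c^*$ in which a parent of $w'$ has a different value at the shared site. This gives an attainable value of $\rho_0(f)$ and an attainable value of $\rho_m(f)$ that cannot occur together. If $r_{w'}>r_w$, the windows in (5) at $0$ and $m$ are disjoint, so any two attainable values can occur together. This proves the claim.

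Put $D=D(r_w)$. By the claim, (6) is a function of $x^{C_1'}_{\omega D}$. By (5) and (G2), so is $x^{\mathrm{pa}(w)}_{\omega D}$. Thus, for every $\delta\in D$, the value $x^{\mathrm{pa}(w)}_0$ depends only on the sites $\delta^{-1}D$ of $\mathbf x^{C_1'}$.

A function on a product space that depends only on each of finitely many coordinate sets depends only on their intersection. Here the intersection is $\{g:Dg\subseteq D\}$. This is a finite subgroup of a torsion-free group, and hence trivial.

So $x^{C_1}_0$ is a function of $x^{C_1'}_0$, and the converse holds by symmetry. By equivariance, the same bijection acts at every site. ∎

### A.4 Proof of Theorem 1

Write $\pi^v_\omega(\mathbf x)$ for the table entry used to generate $x^v_\omega$ in the configuration $\mathbf x$. We show that every matched pair has a bijection $\Phi:\mathcal X^V\to\mathcal X^{V'}$ that preserves $z$ and, applied sitewise, has three properties.

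1. It carries the law of $\mathbf x^V$ to that of $\mathbf x^{V'}$.
2. For each $\mathbf x$ and $\omega$, there is a bijection $v\mapsto v'$ from $V$ to $V'$ with $|\mathcal X^v|=|\mathcal X^{v'}|$ and $\pi^v_\omega(\mathbf x)=\pi^{v'}_\omega(\Phi\mathbf x)$.
3. If $a\in C$ and $a'\in C'$ are the same coordinate function on $\mathcal Z$, then $\pi^a_\omega(\mathbf x)=\pi^{a'}_\omega(\Phi\mathbf x)$.

**Construction.** We use induction on $\ell^*$. If $\ell^*=0$, then $V=C=T$ and $V'=C'=T'$. We take the identity of $\mathcal Z$. Here $\rho_\omega=\rho'_\omega$, since both are the law of $z_\omega$.

Otherwise, Proposition 3 makes the submodels on $V\setminus T$ and $V'\setminus T'$ a matched pair, with sets $C_1$ and $C_1'$. Let $\Phi_1$ be its bijection. A point of $\mathcal X^V$ is a pair $(y,z)\in\mathcal X^{V\setminus T}\times\mathcal Z$ with $y^{C\setminus T}=c(z)$. Put $\Phi(y,z)=(\Phi_1y,z)$. This is a bijection because $\Phi_1$ preserves $c$. Property 1 holds because $\Phi_1$ preserves the law and the field $\boldsymbol\rho$.

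For property 2, it remains to match $T$ with $T'$. Call two points of the support of $\rho_\omega$ *adjacent* if they differ in exactly one coordinate. By (1) and (G2), distinct points $z_1,z_2$ are adjacent exactly when
$$\rho_\omega(z_1)\rho_\omega(z_2)=\rho_\omega(z_3)\rho_\omega(z_4)\quad\text{implies}\quad\{z_3,z_4\}=\{z_1,z_2\}.$$
So adjacency is the same in both models. The maximal cliques containing $z_\omega$ are the coordinate lines $\mathcal L_w$ through it, one for each $w\in T$. They satisfy $|\mathcal X^w|=|\mathcal L_w|$ and $\pi^w_\omega=\rho_\omega(z_\omega)/\rho_\omega(\mathcal L_w)$. This gives the required bijection.

For property 3, note that $a\notin T$ exactly when its coordinate is a function of $c$, and so exactly when $a'\notin T'$. In that case the induction hypothesis applies. Otherwise both sides equal $\rho_\omega\{z:z^a=x^a_\omega\}$.

**Part (b).** Take $C=C'=O$. Every table entry is used in some configuration, so (b) follows from properties 1 and 2.

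**Part (a).** Let $\mathbf x^*$ equal a fixed $x^*\in\mathcal X^V$ at every site. Let $v\mapsto v'$ be its bijection at site $0$. This preserves alphabet sizes, and it fixes $O$ by property 3 and (G2).

For $U\subseteq V$, let $[U]$ be the set of points of $\mathcal X^V$ that agree with $x^*$ on $U$. Define $[U']$ in the same way from $\Phi x^*$.

Consider the configurations in which the number $\pi^v_0(\mathbf x^*)$ occurs among the entries used at site $0$. By (G2), they form a product set over sites. Its factor is $[\mathrm{pa}(v)\cup\{v\}]$ at site $0$, is $[\mathrm{pa}(v)]$ on the rest of the window of $v$, and is unrestricted elsewhere. By property 2, $\Phi$ maps this product set onto the corresponding one for $v'$. Comparing factors, in particular at the sites $0$ and $-1$, shows that $v$ and $v'$ are both roots or have equal radii, and that
$$\Phi[\mathrm{pa}(v)]=[\mathrm{pa}(v')],\qquad\Phi[\mathrm{pa}(v)\cup\{v\}]=[\mathrm{pa}(v')\cup\{v'\}].$$
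Finally,
$$u\in\mathrm{pa}(v)\iff[\mathrm{pa}(v)]\cap[\mathrm{pa}(u)]\subseteq[\mathrm{pa}(u)\cup\{u\}].$$
The right side is preserved by $\Phi$, so $v\mapsto v'$ is a graph isomorphism.

**Part (c).** Fix an intervention with values $x_\star$, and an observed cylinder event $E$. Let $\mathcal N$ be the finite set of intervened pairs $(a,\omega)$ that are coordinates of $E$, or ancestors of its coordinates in either model. The truncated factorization gives, in each model,
$$\mathrm p(E\,;\mathrm{do}(x_\star))=\mathbb E\left[\frac{\mathbb I_E\;\mathbb I[x_{\mathcal N}=x_{\star,\mathcal N}]}{\prod_{(a,\omega)\in\mathcal N}\pi^a_\omega}\right].$$
The two expectations agree by properties 1 and 3. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *At a generic model with free entries $\theta\in\mathbb R^N$, the gradients of the polynomials $p_j$ span $\mathbb R^N$.*

*Proof.* Suppose their rank at $\theta$ is $k<N$. By (G1), it is at most $k$ everywhere. Choose $k$ of the $p_j$ and $N-k$ free entries that together form local coordinates near $\theta$. On a small coordinate box, every $p_j$ is a function of the first $k$ coordinates.

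The chosen $p_j$ are algebraically independent polynomials, so their values at $\theta$ are algebraically independent. Hold these values fixed. There are infinitely many choices of the other coordinates in the box that keep all $N$ numbers algebraically independent. Each gives a model with the same observational distribution. Each such model is generic, since its $N$ free entries generate a field of transcendence degree $N$.

By Theorem 1(b), all these models have the same finite set of table entries. Only finitely many models of one architecture can do so, a contradiction. ∎

*Proof of Theorem 2.* Put $N=\dim\mathcal M$. By Lemma 4 and (G1), some $N$ of the numbers $p_j(\mathcal M)$ are algebraically independent. They lie in the field generated by the free entries of $\mathcal M'$. So there are at least $N$ such entries, and if there are exactly $N$, they are algebraically independent. ∎

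*Proof of Corollary 1.* Up to isomorphism, only finitely many architectures have dimension at most $N$. Fix two. By Hilbert's basis theorem, equality of the observational distributions is equivalent to finitely many polynomial equations in $(\theta,\theta')$. The same is true of equality of all interventional distributions. Hence the pairs that have the same observational distribution and violate (a) or (c) form a semialgebraic set.

Every semialgebraic set is a finite union of connected real analytic manifolds (Bochnak et al., 1998, Section 2.9). On each of these, some nonzero polynomial with rational coefficients, in $\theta$ alone or in $\theta'$ alone, vanishes identically. Otherwise almost every point of the manifold would be a pair of generic models, contrary to Theorem 1. For each architecture, multiply the finitely many polynomials obtained in this way. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

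*Proof of Theorem 3.* The models of dimension at most any given bound form a finite union of compact sets. In particular, the minimum defining $\hat{\mathcal M}_n$ is attained.

The ancestors of the variables at $\omega$ lie in $\omega D(\ell^*)$. So each indicator averaged in $\hat p_j$ is correlated with at most $j^2|D(\ell^*)|^2$ of the indicators, and $\mathrm{Var}(\hat p_j)\le j^2|D(\ell^*)|^2/n$. Therefore
$$\varepsilon_n:=\sum_{j\le\log_2n}2^{-j}|\hat p_j-p_j(\mathcal M)|=O_{\mathrm P}(n^{-1/2}).$$
Put $N=\dim\mathcal M$ and $d(\mathcal M')=\sum_{j\ge1}2^{-j}|p_j(\mathcal M')-p_j(\mathcal M)|$. Comparing the objective at $\hat{\mathcal M}_n$ and at $\mathcal M$ gives
$$0\le d(\hat{\mathcal M}_n)\le2\varepsilon_n+2/n+n^{-1/4}\big(N-\dim\hat{\mathcal M}_n\big).\tag{7}$$
Thus $d(\hat{\mathcal M}_n)\to0$ in probability, and $\dim\hat{\mathcal M}_n\le N$ with probability tending to one.

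The function $d$ is continuous on the compact set of models of dimension at most $N$. By Theorems 1 and 2, each of its zeros there is generic, has the true architecture, and has the true value of $\psi$. So $d$ is bounded away from zero on every other architecture in this set. This proves the first claim, and (7) then gives $d(\hat{\mathcal M}_n)=O_{\mathrm P}(n^{-1/2})$.

Near each zero, Lemma 4 bounds $d$ below by a positive multiple of the distance to that zero. Since $\psi$ is a polynomial, $|\psi(\mathcal M')-\psi(\mathcal M)|\le A\,d(\mathcal M')$ near each zero, for some constant $A$. By compactness, a larger constant works for all models of dimension at most $N$. This proves the rate. ∎

*Proof of Corollary 2.* We follow Doob (1949). The model is almost surely generic, so the estimates of Theorem 3 converge in probability under the joint law of the model and the sample. Hence $\psi$ and the architecture are almost surely equal to measurable functions of $\mathbf x^O$. By martingale convergence, the posterior probability of each architecture, and of $\psi$ lying in each rational interval, converges almost surely to the indicator of that event. ∎
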